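# Linear $Q$-Learning Does Not Diverge in $L^2$: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xie, and Zhang (2025) proved that unmodified linear $Q$-learning approaches a bounded set in $L^2$ at an explicit rate, provided that the behavior policy is $\epsilon$-softmax with an adaptive temperature. Their proof compares the observed trajectory with the steady state of a changing Markov chain. This paper gives a short, self-contained proof that makes no such comparison. We subtract an explicit potential from the squared norm of the weights and take a conditional expectation over a single transition. The proof uses no stationary distribution, mixing time, Poisson equation, or continuity of the policy. It allows every exploration rate $0<\epsilon\le 1-\gamma^2$ and also covers constant temperatures and the $\epsilon$-greedy policy.

## 1 Introduction

$Q$-learning (Watkins, 1989) is a basic control algorithm in reinforcement learning (Sutton and Barto, 2018). When a table of action values is too large to store, one can replace it with a linear function of features. The resulting algorithm, linear $Q$-learning, diverges under some behavior policies (Baird, 1995).

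Meyn (2024) showed that a suitable nearly greedy behavior policy keeps the weights ultimately bounded almost surely. Liu et al. (2025, Theorem 1) then bounded the rate at which $\mathbb E\|w_t\|^2$ approaches a bounded set. The contribution of this paper is **an elementary proof of that theorem from a single one-step inequality**. Table 1 compares it with the existing arguments.

| | Treatment of Markovian noise | No stationary distribution | No policy continuity | Rate |
|---|---|:-:|:-:|:-:|
| Meyn (2024) | ODE method | | | |
| Liu et al. (2025) | mixing times, auxiliary chain | | | ✓ |
| Liu et al. (2026a) | mixing times, skeleton iterates | | | ✓ |
| This paper | one conditional expectation | ✓ | ✓ | ✓ |

*Table 1. Stability proofs for unmodified linear $Q$-learning with a nearly greedy behavior policy. Section 4 gives details.*

The proof rests on **an explicit potential with one term for each part of the behavior policy**. The bootstrapped target can increase $\|w_t\|^2$ in proportion to the squared greedy value of the next state. The nearly greedy part of the policy offsets this increase one step later, and the first term records the amount still to be offset. The uniformly random part of the policy supplies a further decrease, and the second term spreads that decrease over all states.

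Since the argument never compares the policies of two different weight vectors, it also shows that **the adaptive temperature is unnecessary**. A bound of the same form holds for every constant temperature and for $\epsilon$-greedy exploration.

## 2 Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and identify functions on a finite set with vectors.

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition function $p$, reward function $r$, and discount factor $\gamma\in[0,1)$. The distribution of $S_0$ is arbitrary. Taking action $A_t$ in state $S_t$ produces the reward $R_{t+1}=r(S_t,A_t)$ and the state $S_{t+1}\sim p(\cdot|S_t,A_t)$. The uniformly random policy has the state transition matrix
$$P(s,s')\doteq\frac1{|\mathcal A|}\sum_a p(s'|s,a).$$

Each state-action pair has a feature $x(s,a)\in\mathbb R^d$. Let $X$ be the matrix with rows $x(s,a)^\top$. We assume $X\ne0$, since otherwise the weights never move. Let $\sigma$ be the smallest nonzero singular value of $X$, and let $w^\perp$ be the orthogonal projection of $w$ onto $\ker X$. Put $C_x\doteq\max_{s,a}\|x(s,a)\|$, $C_r\doteq\max_{s,a}|r(s,a)|$, and
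$$q_w(s,a)\doteq x(s,a)^\top w,\qquad v_w(s)\doteq\max_a q_w(s,a).$$
As functions of $w$, both $q_w(s,a)$ and $v_w(s)$ are $C_x$-Lipschitz and vanish at $0$.

**Linear $Q$-Learning.** From a deterministic $w_0$, the algorithm samples $A_t\sim\mu_{w_t}(\cdot|S_t)$ and computes
$$\delta_t=R_{t+1}+\gamma v_{w_t}(S_{t+1})-q_{w_t}(S_t,A_t),\qquad w_{t+1}=w_t+\alpha_t\delta_t\,x(S_t,A_t).\tag{1}$$
The behavior policy, as in Liu et al. (2025), is
$$\mu_w(a|s)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{\exp(\kappa_w q_w(s,a))}{\sum_b\exp(\kappa_w q_w(s,b))},\qquad \kappa_w=\frac{\kappa_0}{\max\{1,\|w\|\}},\tag{2}$$
where $\kappa_0>0$.

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $S_0,A_0,\dots,A_{t-1},S_t$, and write $\mathbb E_t\doteq\mathbb E[\,\cdot\,|\mathcal F_t]$. Each $w_t$ is $\mathcal F_t$-measurable and takes finitely many values, so all expectations below are finite.

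## 3 Main Results

**Assumption 3.1.** The matrix $P$ is irreducible.

**Assumption LR.** $\alpha_t=\alpha/(t+t_0)^{\epsilon_\alpha}$ for some $\alpha>0$, $t_0>0$, and $\epsilon_\alpha\in(0,1]$.

For $\epsilon\in(0,1]$, define
$$G\doteq\sum_{k\ge0}\Big(\frac\epsilon2\Big)^{k+1}P^k,\qquad \beta\doteq\frac{\sigma^2}{4|\mathcal A|}\min_{s,s'}G(s,s'),\qquad C\doteq C_x^2\Big(4C_r^2+16C_x^2+\frac1\alpha\Big).$$
Under Assumption 3.1, every entry of $G$ is positive, so $\beta>0$.

**Theorem 1 ($L^2$ Rate with Adaptive Temperature).** *Suppose Assumptions 3.1 and LR hold and $0<\epsilon\le1-\gamma^2$. Let $\kappa_0\ge 2C_x\ln|\mathcal A|/\beta$, and let $t_0$ be large enough that*
$$\alpha_0\le\min\{\beta/C,\ 1/\beta,\ 1/(2C_x^2)\}.\tag{3}$$
*Put $K\doteq2+(C_xC_r/\beta)^2+4\|w_0^\perp\|^2$. Then the iterates of (1) and (2) satisfy the following for all $t\ge0$.*

*(i) If $\epsilon_\alpha=1$, then*
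$$\mathbb E\|w_t\|^2\le\frac{2t_0^{\beta\alpha}}{(t+t_0)^{\beta\alpha}}\|w_0\|^2+2K.$$

*(ii) If $\epsilon_\alpha\in(0,1)$, then*
$$\mathbb E\|w_t\|^2\le2\exp\Big(-\frac{\beta\alpha}{1-\epsilon_\alpha}\big[(t+t_0)^{1-\epsilon_\alpha}-t_0^{1-\epsilon_\alpha}\big]\Big)\|w_0\|^2+2K.$$

Section 5.2 proves Theorem 1. It gives both parts of Theorem 1 of Liu et al. (2025), with their burn-in time $\bar t$ equal to $0$ and without their aperiodicity assumption. Three further points complete the comparison.

- **Exploration rate.** Their proof requires $\epsilon<1-\gamma^2/[(1-\gamma)^2+\gamma^2]$. The denominator is at most $1$, so our range contains theirs. For $\gamma=0.99$, the upper limit rises from about $0.0001$ to $0.0199$.
- **Features.** Their proof needs $X$ to have full column rank for its drift constant to be positive. In that case $w_0^\perp=0$, and $K$ does not depend on $w_0$. For other $X$, some dependence on $w_0^\perp$ is unavoidable, because (1) never changes that component.
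- **Constants.** In both proofs, the threshold for $\kappa_0$ depends on $\epsilon$. Their theorem asserts the existence of thresholds and constants. Ours are explicit, but we do not claim that they are numerically better.

**Theorem 2 ($L^2$ Rate with Constant Temperature).** *Suppose Assumptions 3.1 and LR hold, $0<\epsilon\le1-\gamma^2$, and (3) holds. Replace $\kappa_w$ in (2) by a constant $\kappa\in(0,\infty]$, where $\kappa=\infty$ denotes the $\epsilon$-greedy policy with arbitrary tie-breaking. Then (i) and (ii) hold with $C_r+\ln|\mathcal A|/\kappa$ in place of $C_r$ in $K$.*

Section 5.3 proves Theorem 2.

**A One-Step Inequality.** Both theorems follow from an inequality that requires only uniform exploration from the behavior policy.

**Assumption A1.** For each $t$, there is an $\mathcal F_t$-measurable distribution $\pi_t$ on $\mathcal A$ such that $\Pr(A_t=a|\mathcal F_t)=\epsilon/|\mathcal A|+(1-\epsilon)\pi_t(a)$.

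We measure how far $\pi_t$ is from being greedy by
$$\Delta_t\doteq\sum_a\pi_t(a)\big(v_{w_t}(S_t)-q_{w_t}(S_t,a)\big)\ge0.$$
The potential $\phi_w$ is defined by
$$u_w(s)\doteq\frac1{|\mathcal A|}\sum_a q_w(s,a)^2,\qquad g_w\doteq Gu_w,\qquad \phi_w(s)\doteq\gamma^2v_w(s)^2+g_w(s),$$
and the Lyapunov function is
$$L_t\doteq\|w_t\|^2-\alpha_t\phi_{w_t}(S_t).$$
Here $g_w$ is the value function of the uniformly random policy for the reward $\frac\epsilon2q_w^2$ and the discount factor $\frac\epsilon2$. Splitting off the first term of the series for $G$ gives its Bellman equation,
$$2g_w=\epsilon u_w+\epsilon Pg_w.\tag{4}$$

**Theorem 3.** *Suppose Assumptions A1 and LR hold and $0<\epsilon\le1-\gamma^2$. Then the iterates of (1) satisfy, for all $t\ge0$,*
$$\mathbb E_t[L_{t+1}]\le L_t-\alpha_tg_{w_t}(S_t)+2\alpha_tC_x\|w_t\|(C_r+\Delta_t)+C\alpha_t^2(1+\|w_t\|^2).$$

Section 5.1 proves Theorem 3.

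## 4 Related Works

The insight that nearly greedy behavior stabilizes linear $Q$-learning is due to Meyn (2023, 2024), as is the policy (2). He shows that the stationary mean update points inward for large weights, by an argument related to the on-policy analysis of Tsitsiklis and Van Roy (1997). Our Lemma 1 is a one-transition counterpart of that estimate. The standard softmax error $\ln|\mathcal A|/\kappa$ also appears in his analysis.

Liu et al. (2025) is the closest work and the source of the statement of Theorem 1. Their proof imports Meyn's estimate, a uniform mixing bound, and the Lipschitz dependence of stationary distributions on policies. It then establishes Lipschitz bounds for the policy and the mean update, and controls four error terms over a growing time window using the auxiliary chain of Zou et al. (2019). None of these steps occurs below. Their machinery also yields a general stochastic approximation theorem and a tabular result, which we do not revisit. Liu et al. (2026a) combine it with skeleton iterates to obtain almost sure, high probability, and $L^p$ rates.

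Correcting a Lyapunov function by a term of order $\alpha_t$ is a classical device (Kushner and Yin, 2003). The correction is usually obtained from a Poisson equation (Benveniste et al., 1990). Liu et al. (2026b) use such a correction in a short analysis of contractive updates driven by a fixed Markov chain. For the present problem, that route would still require the stationary drift estimate and control of how the Poisson solution varies with the policy. Our correction satisfies only an inequality, which allows one explicit function to serve every policy in Assumption A1.

Two other ingredients have precedents. Schapire and Warmuth (1996) analyze a variant of temporal difference prediction directly along the observed sequence, with no statistical assumptions. Resolvents such as $G$ are a standard way to use irreducibility without aperiodicity (Meyn and Tweedie, 2009).

Meyn (2023) and Gopalan and Thoppe (2022) study the discontinuous limiting dynamics of $\epsilon$-greedy exploration. We are not aware of an earlier $L^2$ rate in the setting of Theorem 2. Mehta and Meyn (2026) show that the projected Bellman equation can have several solutions under nearly greedy behavior, so stability does not imply a unique limit.

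## 5 Proofs of the Main Results

We use twice the fact that, for real $y$ and $z$,
$$y^2-z^2=2y(y-z)-(y-z)^2\le2|y|\,|y-z|.\tag{5}$$

### 5.1 Proof of Theorem 3

Fix $t$. Write $q,v,u,g,\phi$ for the functions with subscript $w_t$, all of which are $\mathcal F_t$-measurable, and put $Q\doteq q(S_t,A_t)$. By (1),
$$\|w_{t+1}\|^2=\|w_t\|^2+2\alpha_t\delta_tQ+\|w_{t+1}-w_t\|^2.$$
Hence $L_{t+1}-L_t=\alpha_tT_1+T_2$, where
$$\begin{aligned}
T_1&\doteq2\delta_tQ+\phi(S_t)-\phi(S_{t+1}),\\
T_2&\doteq\|w_{t+1}-w_t\|^2+\alpha_{t+1}\big(\phi(S_{t+1})-\phi_{w_{t+1}}(S_{t+1})\big)+(\alpha_t-\alpha_{t+1})\phi(S_{t+1}).
\end{aligned}$$
The decrease comes from $T_1$.

**Lemma 1.** $\mathbb E_t[T_1]\le-g(S_t)+2C_x\|w_t\|(C_r+\Delta_t)$.

*Proof.* Since $2\gamma v(S_{t+1})Q\le\gamma^2v(S_{t+1})^2+Q^2$, we have
$$2\delta_tQ\le2C_xC_r\|w_t\|+\gamma^2v(S_{t+1})^2-Q^2.$$
The middle term cancels against the same term in $\phi(S_{t+1})$, leaving
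$$T_1\le2C_xC_r\|w_t\|+\big[\gamma^2v(S_t)^2-Q^2\big]+\big[g(S_t)-g(S_{t+1})\big].\tag{6}$$

For the first bracket, (5) gives $q(S_t,a)^2\ge v(S_t)^2-2C_x\|w_t\|\big(v(S_t)-q(S_t,a)\big)$ for each $a$. Using Assumption A1 and $\gamma^2\le1-\epsilon\le1$, we obtain
$$\mathbb E_t[Q^2]=\epsilon u(S_t)+(1-\epsilon)\sum_a\pi_t(a)q(S_t,a)^2\ge\epsilon u(S_t)+\gamma^2v(S_t)^2-2C_x\|w_t\|\Delta_t.\tag{7}$$

For the second bracket, Assumption A1 gives $\Pr(S_{t+1}=s'|\mathcal F_t)\ge\epsilon P(S_t,s')$. Since $g\ge0$, equation (4) yields
$$\mathbb E_t[g(S_{t+1})]\ge\epsilon(Pg)(S_t)=2g(S_t)-\epsilon u(S_t).\tag{8}$$

Apply $\mathbb E_t$ to (6) and substitute (7) and (8). The two terms $\epsilon u(S_t)$ cancel, and the claim follows. $\square$

To show that $T_2$ is of second order, we need two bounds on the potential.

**Lemma 2.** *For all $w,w',s$, we have $0\le\phi_w(s)\le C_x^2\|w\|^2$ and $\phi_w(s)-\phi_{w'}(s)\le2C_x^2\|w\|\,\|w-w'\|$.*

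*Proof.* The quantity $\phi_w(s)$ is a weighted sum of the squares of $v_w(s)$ and of the $q_w(s',a)$. The weights are nonnegative, do not depend on $w$, and sum to $\gamma^2+\epsilon/(2-\epsilon)\le\gamma^2+\epsilon\le1$. Each function being squared is $C_x$-Lipschitz in $w$ and vanishes at $0$. This gives the first claim, and together with (5) it gives the second. $\square$

By (1), $\|w_{t+1}-w_t\|\le\alpha_tH$, where $H\doteq C_xC_r+2C_x^2\|w_t\|$. Since $(y+1)^{\epsilon_\alpha}\le y^{\epsilon_\alpha}+1$ for $y\ge0$, we also have $1/\alpha_{t+1}-1/\alpha_t\le1/\alpha$, and therefore $0\le\alpha_t-\alpha_{t+1}\le\alpha_t^2/\alpha$. Lemma 2 now gives
$$T_2\le\alpha_t^2\Big(H^2+2C_x^2\|w_t\|H+\frac{C_x^2\|w_t\|^2}{\alpha}\Big)\le C\alpha_t^2(1+\|w_t\|^2),$$
where the last step uses $2C_x^2\|w_t\|\le H$ and $H^2\le2C_x^2C_r^2+8C_x^4\|w_t\|^2$. Combining this with Lemma 1 proves Theorem 3. $\blacksquare$

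### 5.2 Proof of Theorem 1

The policy (2) satisfies Assumption A1 with $\pi_t$ equal to its softmax part. Keeping only the largest term in the softmax denominator gives
$$\pi_t(a)\le\exp\big(-\kappa_{w_t}(v_{w_t}(S_t)-q_{w_t}(S_t,a))\big).$$
Take logarithms and average over $\pi_t$. The entropy of a distribution on $\mathcal A$ is at most $\ln|\mathcal A|$, so
$$\Delta_t\le\frac1{\kappa_{w_t}}\sum_a\pi_t(a)\ln\frac1{\pi_t(a)}\le\frac{\ln|\mathcal A|}{\kappa_{w_t}}.\tag{9}$$

Every increment in (1) is a multiple of a feature, so $w_t^\perp=w_0^\perp$. Thus $\|Xw_t\|^2\ge\sigma^2(\|w_t\|^2-\|w_0^\perp\|^2)$, and
$$g_{w_t}(S_t)\ge\frac{\min_{s,s'}G(s,s')}{|\mathcal A|}\|Xw_t\|^2\ge4\beta\big(\|w_t\|^2-\|w_0^\perp\|^2\big).\tag{10}$$

Each of the three error terms in Theorem 3 uses up a quarter of the term $4\beta\|w_t\|^2$:
$$2C_xC_r\|w_t\|\le\beta\|w_t\|^2+(C_xC_r)^2/\beta,\tag{11}$$
$$2C_x\|w_t\|\Delta_t\le\beta\|w_t\|\max\{1,\|w_t\|\}\le\beta(1+\|w_t\|^2),\tag{12}$$
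$$C\alpha_t(1+\|w_t\|^2)\le\beta(1+\|w_t\|^2).\tag{13}$$
Here (11) is the AM-GM inequality, (12) follows from (9) and the choice of $\kappa_0$, and (13) follows from (3).

Lemma 2 and (3) also give $\frac12\|w_t\|^2\le L_t\le\|w_t\|^2$. Substituting (10)–(13) into Theorem 3, we get
$$\mathbb E_t[L_{t+1}]-K\le L_t-K-\beta\alpha_t\big(\|w_t\|^2-K\big)\le(1-\beta\alpha_t)(L_t-K).$$
Take expectations and iterate. Since $0\le1-\beta\alpha_k\le e^{-\beta\alpha_k}$ and $L_0-K\le\|w_0\|^2$,
$$\mathbb E\|w_t\|^2\le2\,\mathbb E[L_t]\le2\exp\Big(-\beta\sum_{k=0}^{t-1}\alpha_k\Big)\|w_0\|^2+2K.$$
Finally,
$$\sum_{k=0}^{t-1}\alpha_k\ge\int_0^t\frac{\alpha\,dy}{(y+t_0)^{\epsilon_\alpha}}=
\begin{cases}\alpha\ln\dfrac{t+t_0}{t_0},&\epsilon_\alpha=1,\\[2mm]
\dfrac{\alpha}{1-\epsilon_\alpha}\big[(t+t_0)^{1-\epsilon_\alpha}-t_0^{1-\epsilon_\alpha}\big],&\epsilon_\alpha<1,\end{cases}$$
which gives (i) and (ii). $\blacksquare$

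### 5.3 Proof of Theorem 2

Assumption A1 again holds. For finite $\kappa$, the derivation of (9) gives $\Delta_t\le\ln|\mathcal A|/\kappa$, and for $\kappa=\infty$ we have $\Delta_t=0$. In either case, $C_r+\Delta_t\le C_r'\doteq C_r+\ln|\mathcal A|/\kappa$. Inequality (11) with $C_r'$ in place of $C_r$ therefore bounds the whole term $2C_x\|w_t\|(C_r+\Delta_t)$, and (12) is not needed. The rest of Section 5.2 is unchanged. $\blacksquare$

## 6 Conclusion

The $L^2$ rate of Liu et al. (2025) follows from a one-step estimate for an explicit Lyapunov function. The behavior policy enters only through its uniform exploration and its gap $\Delta_t$ from greediness, so how quickly the policy changes plays no role. The constant $\beta$ accounts only for paths made of consecutive exploratory actions. A potential that also uses the other transitions might give sharper constants.
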